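\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ERisk}{\widehat{\mathcal{R}}}
\newcommand{\HS}{\mathrm{HS}}

\title{A Short Proof of the Uniform Risk Bound\\ for Koopman Operator Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the uniform risk bound of Kostic et al.\ (2022) for low rank
estimators of a Koopman operator. Its proof rests on operator concentration
inequalities that go back to Lieb's concavity theorem. We derive the required
concentration from scratch, by averaging over a single data point and applying
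the Cauchy--Schwarz inequality. The argument works directly with non
self-adjoint operators in infinite dimension and gives smaller constants. The
only concentration result it takes from the literature is Bernstein's
inequality for real random variables. We also show that one logarithm in the
published statement is misprinted. Our bound implies the corrected statement
with no further assumption, and the printed one under a mild condition on the
sample size. A counterexample shows that some such condition is necessary.
\end{abstract}

\section{Introduction}

The Koopman operator describes a stochastic dynamical system through the linear
evolution of its observables. Estimating it from data is a basic step in both
forecasting and spectral analysis. Kostic, Novelli, Maurer, Ciliberto, Rosasco
and Pontil~\cite{kostic} treat this task as a regression problem in a
reproducing kernel Hilbert space (RKHS). Their main statistical guarantee,
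\cite[Thm.~3]{kostic}, controls the gap between the true and the empirical risk
over all operators of bounded rank and Hilbert--Schmidt norm. Its complexity
term is free of the dimension and scales with the \emph{operator norm} of the
covariance, which can be far smaller than the trace.

The difficulty lies in the operator norm concentration of two empirical
covariances. In~\cite{kostic}, each summand of the cross covariance is dilated
to a self-adjoint operator and split into two positive parts, to which a
theorem of Maurer and Pontil~\cite{maurer} is applied. That theorem, which
follows Oliveira~\cite{oliveira}, uses symmetrization, a reduction to finite
dimension, a self-bounding argument, and Tropp's consequence of Lieb's concavity
theorem~\cite{tropp12}. One can instead quote a Bernstein inequality with
intrinsic dimension~\cite{minsker}, which also depends on Lieb's theorem;
see~\cite{martinez} for recent versions. The more elementary methods
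of~\cite{mackey,tropp16} replace Lieb's theorem by simpler trace inequalities,
combined with exchangeable pairs or symmetrization. They work with Hermitian
matrices, so a dilation and a removal of the dimension are still needed.
Bernstein inequalities in Hilbert space, used for Koopman risk bounds
in~\cite{mirzaei}, avoid these tools but yield a Hilbert--Schmidt variance in
place of the operator norm.

In this paper we bound the powers of the estimation error one factor at a time.
The $k$-th power is a symmetric function of degree $k$ of the $n$ data points,
so at most a fraction $k/n$ of its squared norm depends on the first point.
Since the contribution of that point is centered, Cauchy--Schwarz gives a
recursion between consecutive moments, and Markov's inequality finishes the
proof.

The closest earlier works are those of Bandeira, Kunisky, Nizi\'c-Nikolac,
Pesenti and Wang~\cite{bandeira} on matrix concentration and of
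Heidary~\cite{heidary} on sparse embeddings. They bound trace moments by viewing
a random matrix as a multiplication operator on functions of bounded degree,
which they analyze through raising and lowering operators on a Fock space. Our
argument follows the same principle, and we claim no novelty for the principle
or for the form of the resulting inequality. The simplification is that, for
i.i.d.\ data, symmetry lets one conditional expectation do the work of the Fock
space construction, whatever the law of the summands. The fact about degrees
that we use is a standard consequence of the Hoeffding--Efron--Stein
decomposition~\cite{hoeffding,efron}, see also \cite[Ch.~8]{odonnell}, and we
include its proof. The reduction of the risk to covariances is the one
in~\cite{kostic}.

\medskip\noindent{\bf Contributions.}
{\bf 1)} We prove the uniform risk bound with smaller constants
(Thm.~\ref{thm:main} and Cor.~\ref{cor:source});
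{\bf 2)} We give a one page proof of the operator concentration behind it
(Prop.~\ref{prop:conc}), with no matrix exponential, trace inequality,
symmetrization, dilation or finite dimensional approximation;
{\bf 3)} We show that one logarithm in the printed statement of
\cite[Thm.~3]{kostic} has to be corrected (Prop.~\ref{prop:counter}).

\medskip\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$. Throughout, $\HH$ is a real separable Hilbert
space, and $\HS(\HH)$ is the space of Hilbert--Schmidt operators on it, with
inner product $\langle\cdot,\cdot\rangle_{\HS}$ and norm $\|\cdot\|_{\HS}$.
Without a subscript, $\|\cdot\|$ is the norm of $\HH$ or the operator norm. For
$f,g\in\HH$, the operator $f\otimes g$ maps $h$ to $\langle g,h\rangle f$.

\section{Statistical Learning Framework}\label{sec:framework}

We first fix the setting of~\cite{kostic} and state the bound to be proved.

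\medskip\noindent{\bf Risk and Covariances.}
Consider a Markov chain on a state space $\mathcal X$ with transition kernel $p$
and invariant distribution $\pi$. Let $\phi\colon\mathcal X\to\HH$ be the
measurable feature map of an RKHS, normalized so that $\|\phi(x)\|\le1$. The
data $(x_i,y_i)_{i\in[n]}$ are independent copies of a pair $(x,y)$ with law
$\rho(dx,dy)=\pi(dx)p(x,dy)$. By invariance, both $x$ and $y$ have law $\pi$.
The true and empirical risks of $G\in\HS(\HH)$ are
\[
\Risk(G)=\EE\|\phi(y)-G^*\phi(x)\|^2,\qquad
\ERisk(G)=\frac1n\sum_{i\in[n]}\|\phi(y_i)-G^*\phi(x_i)\|^2 .
\]
We set
\[
C=\EE[\phi(x)\otimes\phi(x)],\qquad T=\EE[\phi(x)\otimes\phi(y)],\qquad
\mu=\EE\|\phi(y)\|^2,
\]
and write $\widehat C,\widehat T,\widehat\mu$ for the corresponding sample
means. Finally, $\sigma^2$ is the variance of $\|\phi(y)\|^2$, and
$\G_{r,\gamma}$ is the set of operators $G$ of rank at most $r$ with
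$\|G\|_{\HS}\le\gamma$.

\medskip\noindent{\bf The Uniform Bound.}
For $\delta\in(0,1)$ let
\[
\ell=\ln\frac6\delta,\qquad L=\ln\frac{24n^2}{\delta}.
\]
According to \cite[Thm.~3]{kostic}, with probability at least $1-\delta$ all
$G\in\G_{r,\gamma}$ satisfy
\begin{equation}\label{eq:source}
|\Risk(G)-\ERisk(G)|\le
\sqrt{\frac{2\sigma^2\ell}{n}}
+3\big(4\sqrt{2r}\,\gamma+\gamma^2\big)\sqrt{\frac{\|C\|L}{n}}
+\frac{\ell+24\gamma\sqrt r\,\Lambda+6\gamma^2L}{n}.
\end{equation}
The statement is printed with $\Lambda=\ell$, but its proof gives $\Lambda=L$.
Indeed, the term in question is $2\gamma\sqrt r$ times the term $12L/n$ of
\cite[Prop.~2]{kostic}, applied with failure probability $\delta/3$. We show in
App.~\ref{app:counter} that the version with $\Lambda=\ell$ is false in general,
so the theorem should be read with $\Lambda=L$.

\section{Learning Bounds}\label{sec:bounds}

We prove the following sharper form of~\eqref{eq:source}.

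\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $q=\log_2(3n/\delta)$. With probability at least
$1-\delta$, for all $r$, $\gamma$ and $G\in\G_{r,\gamma}$,
\begin{equation}\label{eq:main}
|\Risk(G)-\ERisk(G)|\le
\sqrt{\frac{2\sigma^2\ell}{n}}+\frac{2\ell}{3n}
+\big(2\gamma^2+4\gamma\sqrt r\big)
\left(\sqrt{\frac{\|C\|q}{n}}+\frac qn\right).
\end{equation}
\end{theorem}

The main step is the next proposition, which we prove in Sec.~\ref{sec:conc}.

\begin{proposition}\label{prop:conc}
Let $B_1,\dots,B_n$ be independent copies of a random operator $B\in\HS(\HH)$
such that $\|B\|_{\HS}\le1$ and
\[
\EE\|Bh\|^2\le v\|h\|^2,\qquad \EE\|B^*h\|^2\le v\|h\|^2
\qquad\text{for all }h\in\HH .
\]
Let $\eta\in(0,1/2]$ and $q=\log_2(n/\eta)$. With probability at least $1-\eta$,
\[
\Big\|\frac1n\sum_{i\in[n]}B_i-\EE B\Big\|\le2\sqrt{\frac{vq}{n}}+\frac{2q}{n}.
\]
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
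Take a singular value decomposition $G=\sum_js_j\,f_j\otimes g_j$. It has at
most $r$ terms, so $\sum_js_j^2\le\gamma^2$ and $\sum_js_j\le\gamma\sqrt r$.
Expanding the square in the two risks gives
\[
\ERisk(G)-\Risk(G)=\widehat\mu-\mu
+\sum_js_j^2\langle f_j,(\widehat C-C)f_j\rangle
-2\sum_js_j\langle f_j,(\widehat T-T)g_j\rangle,
\]
and therefore
\begin{equation}\label{eq:split}
|\Risk(G)-\ERisk(G)|\le|\widehat\mu-\mu|+\gamma^2\|\widehat C-C\|
+2\gamma\sqrt r\,\|\widehat T-T\| .
\end{equation}
The scalar Bernstein inequality \cite[Ch.~2]{blm}, for the mean of $n$ i.i.d.\
variables in $[0,1]$ with variance $\sigma^2$, states that
$\PP\{|\widehat\mu-\mu|>t\}\le2\exp\big(-nt^2/(2\sigma^2+2t/3)\big)$. For
$t=\sqrt{2\sigma^2\ell/n}+2\ell/(3n)$ this is at most $2e^{-\ell}=\delta/3$.

For $B=\phi(x)\otimes\phi(y)$ we have $\|B\|_{\HS}\le1$ and
\[
\EE\|Bh\|^2\le\EE\langle\phi(y),h\rangle^2=\langle h,Ch\rangle\le\|C\|\|h\|^2 .
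\]
The same holds for $B^*=\phi(y)\otimes\phi(x)$ and for $\phi(x)\otimes\phi(x)$.
Thus Prop.~\ref{prop:conc}, with $v=\|C\|$ and $\eta=\delta/3$, applies to both
operator norms in~\eqref{eq:split}. The three bounds hold together with
probability at least $1-\delta$, and they give~\eqref{eq:main}.
\end{proof}

Comparing constants recovers the statement of~\cite{kostic}.

\begin{corollary}\label{cor:source}
With probability at least $1-\delta$, inequality~\eqref{eq:source} holds with
$\Lambda=L$ for all $G\in\G_{r,\gamma}$. If $8n\|C\|\ge\ln n$ or
$n\le(6/\delta)^3$, the same is true with $\Lambda=\ell$.
\end{corollary}

\begin{proof}
Since $q\le\frac32\ln(3n/\delta)\le\frac32L$, the last term of~\eqref{eq:main}
is at most
\[
\sqrt6\,\big(\gamma^2+2\gamma\sqrt r\big)\sqrt{\frac{\|C\|L}{n}}
+\frac{3\gamma^2L+4\gamma\sqrt r\,q}{n}.
\]
As $\sqrt6\le3$ and $2\sqrt6\le12\sqrt2-12$, we obtain~\eqref{eq:source}
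whenever $q\le3\sqrt{n\|C\|L}+6\Lambda$. This always holds for $\Lambda=L$. For
$\Lambda=\ell$, use $q\le\frac32\ln n+\frac32\ell$. The first condition gives
$\frac32\ln n\le3\sqrt{n\|C\|L}$, because $L\ge2\ln n$, and the second gives
$\frac32\ln n\le\frac92\ell$.
\end{proof}

We add three comments.
\begin{enumerate}
\item For a fixed chain and a fixed kernel with $C\ne0$, the condition
$8n\|C\|\ge\ln n$ holds for all large $n$. The misprint can matter only when
$1/\|C\|$ exceeds $8n/\ln n$.
\item The event in Thm.~\ref{thm:main} does not depend on $r$ or $\gamma$.
Hence~\eqref{eq:main} applies to any finite rank estimator, with its own data
dependent rank and norm.
\item Prop.~\ref{prop:conc} has no rank assumption. By convexity, a block average
$\frac1\tau\sum_{t\in[\tau]}\phi(X_t)\otimes\phi(X_{t+1})$ along a stationary
trajectory $(X_t)$ also meets its hypotheses with $v=\|C\|$. It can therefore
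serve as the i.i.d.\ input of the blocking method~\cite{yu}, by which
\cite{kostic} treats dependent data.
\end{enumerate}

\section{Concentration of Empirical Covariances}\label{sec:conc}

We now prove Prop.~\ref{prop:conc}. Consider the Hilbert space of square
integrable $\HS(\HH)$-valued functions of $(B_1,\dots,B_n)$, with inner product
$\langle F,F'\rangle_2=\EE\langle F,F'\rangle_{\HS}$ and norm $\|\cdot\|_2$. Let
$P_i$ be the expectation over $B_i$ alone, and let $Q_i=I-P_i$. By independence,
these are commuting orthogonal projections. We abbreviate $P=P_1$ and $Q=Q_1$.

A function in this space is \emph{symmetric} if it is invariant under
permutations of the sample. It has \emph{degree at most $k$} if it is a finite
sum of square integrable functions, each depending on at most $k$ of the $B_i$.

\begin{lemma}\label{lem:degree}
If $F$ is symmetric and has degree at most $k$, then
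$\|QF\|_2\le\sqrt{k/n}\,\|F\|_2$.
\end{lemma}

\begin{proof}
Expanding $I=\prod_i(P_i+Q_i)$ writes $F$ as the orthogonal sum of the functions
$F_J=\prod_{i\in J}Q_i\prod_{i\notin J}P_i\,F$, $J\subseteq[n]$, and
$Q_iF=\sum_{J\ni i}F_J$. Since $Q_i$ annihilates every function that does not
depend on $B_i$, we have $F_J=0$ for $|J|>k$. By symmetry,
\[
n\|QF\|_2^2=\sum_{i\in[n]}\|Q_iF\|_2^2=\sum_J|J|\,\|F_J\|_2^2\le k\|F\|_2^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:conc}]
Put $A_i=B_i-\EE B$, $A=A_1$ and $M=\frac1n\sum_iA_i$. Then $\EE A=0$ and
$\|A\|\le2$. Centering does not increase a second moment, so $\EE\|Ah\|^2$ and
$\EE\|A^*h\|^2$ are at most $v\|h\|^2$. For any $F$, the operator $PF$ is
independent of $A$. Conditioning on $B_2,\dots,B_n$, taking $h=(PF)e_j$ and
summing over an orthonormal basis $(e_j)$ of $\HH$, we get
\begin{equation}\label{eq:variance}
\|A(PF)\|_2\le\sqrt v\,\|F\|_2,\qquad\|A^*(PF)\|_2\le\sqrt v\,\|F\|_2 .
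\end{equation}

Define $F_1=M$, $F_2=M^*M$, $F_3=MM^*M$, and so on, multiplying on the left by
$M^*$ and $M$ in turn. Each $F_k$ is symmetric and has degree at most $k$. Its
singular values are the $k$-th powers of those of $M$, so
$\|M\|^k\le\|F_k\|_{\HS}$. Let $a_k=2\sqrt{vk/n}+2k/n$. We claim that
\begin{equation}\label{eq:recursion}
\|F_k\|_2\le a_k\|F_{k-1}\|_2,\qquad k\ge2 .
\end{equation}
Let $k$ be odd. For even $k$, exchange $A_i$ and $A_i^*$ in what follows. Write
$U=F_k$ and $V=F_{k-1}$, so that $U=MV$. By symmetry,
\[
\|U\|_2^2=\frac1n\sum_{i\in[n]}\langle U,A_iV\rangle_2=\langle U,AV\rangle_2 .
\]
Substitute $U=PU+QU$ and $V=PV+QV$. The term $\langle PU,A(PV)\rangle_2$
vanishes, because $A$ is centered and independent of the pair $(PU,PV)$. To the
other three terms we apply Cauchy--Schwarz, \eqref{eq:variance} and
Lem.~\ref{lem:degree}:
\begin{align*}
\|U\|_2^2
&=\langle QU,A(PV)\rangle_2+\langle A^*(PU),QV\rangle_2
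 +\langle QU,A(QV)\rangle_2\\
&\le\left(\sqrt{\frac{vk}{n}}+\sqrt{\frac{vk}{n}}+\frac{2k}{n}\right)
\|U\|_2\|V\|_2 .
\end{align*}
This proves~\eqref{eq:recursion}.

It remains to iterate up to $m=\lfloor q\rfloor\ge1$. The $A_i$ are independent
and centered, and $a_1\ge2/n$, so
$\|F_1\|_2^2=\frac1n\EE\|A\|_{\HS}^2\le\frac1n\le\frac n4a_1^2$. Moreover,
$a_k^2\le\frac km a_m^2$ for $k\le m$. Hence
\[
\EE\|M\|^{2m}\le\|F_m\|_2^2\le\frac n4\prod_{k\in[m]}a_k^2
\le\frac n4\,\frac{m!}{m^m}\,a_m^{2m}\le n\,2^{-m-1}a_m^{2m},
\]
where $m!/m^m\le2^{1-m}$ follows by induction from $(1+1/m)^m\ge2$. By Markov's
inequality, $\PP\{\|M\|>a_m\}\le n2^{-m-1}\le n2^{-q}=\eta$. Since
$a_m\le2\sqrt{vq/n}+2q/n$, the proof is complete.
\end{proof}

\section{Conclusions}

We have derived the uniform risk bound for Koopman operator regression from the
scalar Bernstein inequality and the moment recursion~\eqref{eq:recursion}. The
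recursion uses only orthogonal projections and Cauchy--Schwarz. It never
reorders a product of operators, which is why no trace inequality is needed, and
it starts from a Hilbert--Schmidt norm, which is why no dimension appears. The
argument does rely on i.i.d.\ sampling. We leave open whether it can be adapted
to a single trajectory without blocking.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Necessity of the Correction}\label{app:counter}

This appendix justifies the reading of \cite[Thm.~3]{kostic} adopted in
Sec.~\ref{sec:framework}. It is not used in the proofs above.

\begin{proposition}\label{prop:counter}
Let $\delta=1/2$, $r=1$ and $\gamma=L^{-1/2}$. For each $n$ there are a finite,
reversible, mixing Markov chain and a feature map with $\|\phi(x)\|=1$ for all
$x$, such that the following holds. With probability tending to one as
$n\to\infty$, some $G\in\G_{r,\gamma}$ violates~\eqref{eq:source} with
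$\Lambda=\ell$.
\end{proposition}

\begin{proof}
Let $\mathcal X=[n]$, let $\pi$ be uniform, and let $\phi(j)=e_j$ be the $j$-th
standard basis vector of $\HH=\mathbb R^n$. At each step the chain stays in
place with probability $1/2$, and is otherwise redrawn from $\pi$. Then
$\sigma=0$, $\|C\|=1/n$ and $\gamma\le1$. With $\Lambda=\ell$, the right hand
side of~\eqref{eq:source} is therefore at most
\[
\frac{12\sqrt2+3+25\ln12+6}{n}<\frac{89}{n}.
\]

For $j\in[n]$ let $G_j=-\gamma\,e_j\otimes e_j\in\G_{1,\gamma}$, and let $N_j$ be
the number of indices $i$ with $x_i=y_i=j$. Since
\[
\|\phi(y)-G_j^*\phi(x)\|^2
=1+2\gamma\,\mathbf 1\{x=y=j\}+\gamma^2\,\mathbf 1\{x=j\},
\]
we have $\ERisk(G_j)\ge1+2\gamma N_j/n$ and $\Risk(G_j)\le1+3/n$. Thus $G_j$
violates the bound as soon as $N_j\ge k:=\lceil46\sqrt L\,\rceil$.

Each $N_j$ is binomial with $n$ trials and a success probability
$\theta\in[\frac1{2n},\frac1n]$. For $n$ so large that $k\le n$,
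\[
\PP\{N_j\ge k\}\ge\binom nk\theta^k(1-\theta)^{n-k}
\ge\Big(\frac nk\Big)^k(2n)^{-k}\Big(1-\frac1n\Big)^{n-1}
\ge\frac{(2k)^{-k}}{e}.
\]
The $N_j$ are cell counts of a multinomial distribution. For such counts,
Mallows' inequality~\cite{mallows} states that
$\PP\{N_j\le c_j\text{ for all }j\}\le\prod_j\PP\{N_j\le c_j\}$ for any
thresholds $c_j$. Consequently,
\[
\PP\Big\{\max_{j\in[n]}N_j<k\Big\}\le\exp\big(-n(2k)^{-k}/e\big).
\]
This tends to zero, because $k=O(\sqrt{\ln n})$ and hence $k\ln(2k)=o(\ln n)$.
\end{proof}

\end{document}
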